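# On the Side Information Required to Quantize Stationary Sources: The Exact Order When a Few Extra Bits per Block Are Allowed

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many bits must be known about a stationary source in order to quantize it, under squared error, within $\epsilon$ of the best $l$-dimensional quantizer of rate $R$. For stationary ergodic sources with values in $[-1,1]$, fixed $R>0$, small $\epsilon$ and large $l$, we show that order $2^{Rl}\epsilon^{-1}\log(1/\epsilon)$ bits are necessary in the worst case, even if the quantizer may spend $\epsilon l$ extra bits per block. The same order is sufficient once $\log\log(1/\epsilon)+O(1)$ extra bits per block are allowed.

**Index Terms:** vector quantization, statistical side information, stationary ergodic sources, soft covering, database codes.

## 1 Introduction

Suppose that an $l$-dimensional vector quantizer is to be selected on the basis of $N$ bits that describe the source in an arbitrary way. Its distortion should be within $\epsilon$ of $D_l(R)$, the least distortion attainable with $2^{Rl}$ code words. How large must $N$ be when the source is known to be stationary?

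Merhav and Ziv [7] posed this question and found the exponent of the answer, building on the achievability result of Linder, Lugosi and Zeger [6]. Their converse for stationary ergodic processes gives $N\ge 2^{(R-\delta)l}$ for every $\delta>0$ and large $l$. In the other direction, for bounded sources, listing the rounded code words takes $O(l\,2^{Rl}\log(1/\epsilon))$ bits. These results leave open the number of bits needed *per code word*. For arbitrary distributions of $l$-vectors, the count in [7, eq. (24)] shows that it is proportional to $l$. The stationary counterexamples of [7], however, are determined by only $2^{Rl}/l$ vectors, which can be listed with $O(\log(1/\epsilon))$ bits per code word.

We show that when a small excess rate is tolerated, neither figure is correct for bounded stationary sources. For fixed $R$, small $\epsilon$ and large $l$, the required amount is of order

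$$2^{Rl}\cdot\frac1\epsilon\log\frac1\epsilon. \tag{1}$$

Thus stationarity removes the dependence of the cost per code word on the dimension, but what remains is polynomial in the accuracy.

In Section 2 we prove the *direct* theorem: (1) bits suffice if the quantizer may use $\log\log(1/\epsilon)+O(1)$ extra bits per block, an excess rate of order $1/l$. It is enough to describe a fraction $O(1/(\epsilon l))$ of the code words and to use their shifts. No ergodicity or mixing is assumed, and after scaling the theorem covers the classes of processes in [7, Section 3].

In Section 3 we prove the *converse* theorem, which is our main result: order (1) is necessary for any number of extra bits between $0$ and $\epsilon l$. The counterexample is a process that is steered toward a new word of a hidden dictionary at intervals of order $\epsilon l$, although the words have length about $l$. A word is useful only when it is almost aligned with the input of the quantizer, and only when it is known accurately.

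The converse applies in particular at exact rate $R$, the setting of [7]. The direct theorem needs the extra bits, and we do not know whether it holds without them.

We close with some related work. The corresponding questions for classification and for lossless coding were studied by Wyner and Ziv [11] and by Hershkovits and Ziv [4]. Zhu *et al.* [12] bound the number of bits needed to represent the distortion of *all* quantizers on an arbitrary data set; there the dimension remains as a factor. Closest to Section 2 is the work of Gioran and Kontoyiannis [3], who save a factor $l$ in memory by using the overlapping windows of one random database as a codebook. Their source is known and memoryless, and their benchmark is the rate-distortion function. Our theorems give the corresponding result for all bounded stationary ergodic sources and the benchmark $D_l(R)$: in the worst case, the shortest adequate database has length of order $2^{Rl}/\epsilon$.

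## 2 Stationary Processes and Shifted Code Words

We identify a quantizer with its codebook, a finite set $Q\subset\mathbb R^l$. For a stationary process $\{X_t\}$, write $X_i^j=(X_i,\dots,X_j)$, let $M=\lfloor 2^{Rl}\rfloor$, and define

$$\Delta(Q)=\frac1l E\min_{y\in Q}\|X_1^l-y\|^2,\qquad D_l(R)=\inf_{|Q|\le M}\Delta(Q). \tag{2}$$

We write $\log$ for the base 2 logarithm and $\ln$ for the natural one.

Let $\mathcal S$ be the class of stationary ergodic processes with values in $[-1,1]$. An $N$-bit description of the source selects one of $2^N$ codebooks fixed in advance. Accordingly, let $N_l(R,\epsilon,b)$ be the least $N$ for which there are $2^N$ codebooks, each with at most $2^{Rl+b}$ words, such that for every source in $\mathcal S$ one of them satisfies

$$\Delta(Q)\le D_l(R)+\epsilon. \tag{3}$$

The case $b=0$ is the quantity of [7] for the class $\mathcal S$.

**Theorem 1** *For every $R>0$ there is a constant $C_R$ with the following property. For every $0<\epsilon\le1/2$ and all sufficiently large $l$, there is a family of $2^N$ codebooks, with*

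$$N\le C_R\,2^{Rl}\,\frac1\epsilon\log\frac1\epsilon$$

*and at most $C_R\log(1/\epsilon)\,2^{Rl}$ words in each, which contains a codebook satisfying (3) for every stationary process such that*

$$EX_1^2\le1,\qquad \frac1lE\left(\|X_1^l\|^2\,1\{\|X_1^l\|^2>l\}\right)\le\frac\epsilon8. \tag{4}$$

Condition (4) holds throughout $\mathcal S$. For large $l$, it also holds throughout the class $\mathcal M(\sigma^2,B_0,L_0)$ of [7] after the source is divided by $\max\{\sigma,\sqrt{B_0}\}$.

The idea is to slide a good quantizer along the source. A code word chosen at any of about $\epsilon l$ neighboring positions can be shifted to serve the current block at small cost. A sparse random sample of the codebook should contain one of these words, unless the same few words are chosen over and over. In that case the block resembles its own shifts, and we show that it can be encoded with no side information. A similar division between sampled and periodic substrings is used for exact string matching in [5].

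Fix a prime $q$ with $2l\le q\le4l$. We regard $l$-vectors as elements of $\mathbb R^q$ by appending zeros. Let $T$ be the right cyclic shift on $\mathbb R^q$, and let $\Pi$ be the restriction to the first $l$ coordinates.

**Lemma 1** *For every $R>0$ there is an integer $m\ge2$ such that, for all sufficiently large $l$, some set $U\subset\mathbb R^q$ with $|U|\le2^{Rl}/l$ has the following property. For all $x,c\in\mathbb R^q$ with $\|x\|^2\le l$, and all $S\subset\{0,\dots,q-1\}$ with $|S|=m$,*

$$\min_{y\in U}\|x-y\|^2\le\frac1m\sum_{u\in S}\|x-T^uc\|^2+2. \tag{5}$$

The lemma is proved in Appendix A. It is important that $m$ does not depend on $\epsilon$.

*Proof of Theorem 1.* Put $\beta=\epsilon/8$, and take a codebook with $M$ words and distortion at most $D_l(R)+\beta$. Let $J(x)$ be the index of the nearest word if $\|x\|^2\le l$, and let $J(x)=0$ otherwise. Write $J_u=J(X_{u+1}^{u+l})$.

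For $j\ge1$, obtain $c_j$ from the centroid $E(X_1^l\mid J_0=j)$ by rounding each coordinate toward zero to a multiple of $\sqrt\beta$. Put $c_j=0$ for $j=0$ and for indices of probability zero. Then $\|c_j\|^2\le l$, and

$$E\|X_1^l-c_{J_0}\|^2\le l\,[D_l(R)+3\beta],\qquad E\,c_{J_0}(i)^2\le1\quad(1\le i\le l). \tag{6}$$

Indeed, the event $J_0=0$ contributes at most $\beta l$ by (4). Passing to centroids does not increase the error, and rounding a centroid adds exactly the squared rounding error, which is at most $\beta l$. The second inequality follows from Jensen's inequality.

Let $p=1/(\beta l)$ and $L=\lceil\beta l\ln(1/\beta)\rceil$. For large $l$ we have $p<1$ and $L\le l$. Put $x=X_1^l$ and

$$f_u=\|x-T^uc_{J_u}\|^2,\qquad 0\le u<L.$$

The first $u$ coordinates contribute $X_1^2+\dots+X_u^2$ to $f_u$. The next $l-u$ contribute at most $\|X_{u+1}^{u+l}-c_{J_u}\|^2$. The rest contribute the squares of the last $u$ of the $l$ coordinates of $c_{J_u}$. By stationarity and (6),

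$$Ef_u\le l\,[D_l(R)+3\beta]+2u. \tag{7}$$

Now retain each index $j\in\{0,\dots,M\}$ independently with probability $1-(1-p)^m\le mp$, and form the codebook

$$Q=\{0\}\cup\Pi U\cup\{\Pi T^uc_j:\ j\text{ retained},\ 0\le u<L\}. \tag{8}$$

Let $G=\min_{y\in Q}\|x-y\|^2$, so that $G\le\|x\|^2$.

Fix a source realization with $\|x\|^2\le l$. For $z\ge0$, let $\nu(z)$ be the number of times $u<L$ with $f_u\le z$. If $m$ of these times have the same index $J_u$, then $G\le z+2$ by Lemma 1. Otherwise, these times have at least $\nu(z)/m$ distinct indices, and $G\le z$ as soon as one of them is retained. In both cases,

$$\Pr\{G>z+2\}\le(1-p)^{\nu(z)},$$

where the probability is over the retained set.

Let $\Theta$ contain each $u\in\{0,\dots,L-1\}$ independently with probability $p$. The right-hand side above is the probability that $f_u>z$ for all $u\in\Theta$. Integrate over $0\le z\le l$, and bound $\min_{u\in\Theta}f_u$ by the value at the first element of $\Theta$. This shows that the mean of $G$ over the retained set is at most

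$$2+\sum_{u=0}^{L-1}p(1-p)^uf_u+l(1-p)^L.$$

Next average over the source. We have $\sum_u 2up(1-p)^u\le2\beta l$ and $(1-p)^L\le\beta$, and realizations with $\|x\|^2>l$ contribute at most $\beta l$. Hence (7) gives

$$E\Delta(Q)\le D_l(R)+7\beta+2/l. \tag{9}$$

By Chebyshev's inequality, at most $n_0=\lceil2mp(M+1)\rceil$ indices are retained with probability tending to one, uniformly in the source. Since $\Delta(Q)\ge0$ and $D_l(R)\le1$, it follows from (9) that for large $l$ some such outcome satisfies (3).

It remains to count. Each $c_j/\sqrt\beta$ is an integer $l$-vector whose absolute values sum to at most $l/\sqrt\beta$. The number of such vectors is at most

$$2^l\binom{\lfloor l/\sqrt\beta\rfloor+l}{l}\le\left(\frac{11}{\sqrt\beta}\right)^l.$$

The set $U$ does not depend on the source. Thus $Q$ is specified by a list of $n_0$ vectors, padded with zero vectors if necessary, which takes $\lceil n_0l\log(11/\sqrt\beta)\rceil$ bits. Also, $|Q|\le1+|U|+n_0L$. Since $n_0l=O(m2^{Rl}/\epsilon)$ and $n_0L=O(m2^{Rl}\log(1/\epsilon))$, the theorem follows. □

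## 3 Processes Steered by a Hidden Dictionary

The proof of Theorem 1 shifts a code word only about $\epsilon l$ times. One might hope that a better representation would remove the resulting factor $1/\epsilon$. The next theorem excludes this, and shows that the logarithm is needed too.

**Theorem 2** *For every $R>0$ there are constants $c_R,\epsilon_R>0$ such that the following holds for every $0<\epsilon\le\epsilon_R$ and all sufficiently large $l$. Let $2^N$ codebooks be given, with*

$$N\le c_R\,2^{Rl}\,\frac1\epsilon\log\frac1\epsilon$$

*and at most $2^{(R+\epsilon)l}$ words in each. Then there is a source in $\mathcal S$ for which every one of them has $\Delta(Q)>D_l(R)+\epsilon$.*

We record two consequences. In both, $\epsilon$ is small in terms of $R$, and $l$ is large in terms of $R$ and $\epsilon$.

- **The order of the side information.** For all $b$ with $\log\log(1/\epsilon)+\log C_R\le b\le\epsilon l$,

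  $$c_R\,\frac1\epsilon\log\frac1\epsilon\ \le\ \frac{N_l(R,\epsilon,b)}{2^{Rl}}\ \le\ C_R\,\frac1\epsilon\log\frac1\epsilon. \tag{10}$$

  The left inequality holds for all $0\le b\le\epsilon l$.

- **The length of a database.** Let $\Lambda$ be the least length such that every source in $\mathcal S$ has a real string of length $\Lambda$ whose $l$-windows form a codebook satisfying (3). Then $\Lambda$ is of order $2^{Rl}/\epsilon$, with constants depending only on $R$.

  For the upper bound, concatenate $l$ zeros, the words of $\Pi U$, and the retained words, each of the latter preceded by $l$ zeros. This string contains the codebook (8) and has length at most $l+2^{Rl}+2n_0l$. For the lower bound, clip the entries of a database to $[-1,1]$ and round them toward zero to multiples of $\epsilon$. The distortion grows by at most $4\epsilon$. At most $(3/\epsilon)^\Lambda$ strings remain, each with at most $\Lambda\le2^{(R+5\epsilon)l}$ windows. Now apply Theorem 2 with $5\epsilon$ in place of $\epsilon$.

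*Proof of Theorem 2.* We construct a source whose windows, at suitable positions, are noisy versions of words from a random dictionary. The noise is slightly weaker than the error of an uninformed quantizer, so knowledge of the dictionary gives an advantage of order $\epsilon$. On the other hand, deleting a fraction of order $\epsilon$ of a noisy word makes it indistinguishable from pure noise. This allows successive words to overlap almost entirely. Each word is then used in only $O(\epsilon l)$ shifts, and a rate $R$ codebook has room for a dictionary of order $2^{Rl}/(\epsilon l)$ words. Finally, we show that the advantage cannot be recovered without locating a fixed fraction of these words, at a cost of order $l\log(1/\epsilon)$ bits each.

*Step 1: Letters and parameters.* A *letter* is a point of the unit circle $\mathbb T\subset\mathbb R^2$; it will occupy two source symbols. Put $k=\lfloor(l-1)/2\rfloor$ and $r=2R\ln2$, so that $M=e^{rk+O(1)}$. Let $\gamma$ be the uniform law on $\mathbb T^k\subset\mathbb R^{2k}$, and define

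$$\psi(t)=\ln\frac1{2\pi}\int_{-\pi}^{\pi}e^{t\cos\omega}d\omega,\qquad I(a)=\sup_{t\ge0}\,[ta-\psi(t)].$$

Appendix B shows that for $a,\alpha\in(0,1)$ and $\|v\|^2\le k$,

$$\gamma\{x:\langle x,v\rangle\ge ka\}\le e^{-kI(a)},\qquad I(1-\alpha)\ge\tfrac12\ln(1/\alpha)-1. \tag{11}$$

The function $I$ is a smooth bijection from $(0,1)$ to $(0,\infty)$ with positive derivative. Let $a(\cdot)$ be its inverse and let $g=a^2$. Choose $\kappa,K>0$ with $\kappa\le g'\le K$ on $[r,r+1]$, and set

$$\theta=\min\left\{\frac\kappa2,\frac1r\right\},\quad \lambda=\frac{\kappa\theta r}8,\quad \phi_0=\frac\lambda{6K},\quad A=\frac{6(K+1)}\lambda.$$

These constants depend only on $R$, and $A\ge48$. Let

$$\eta=A\epsilon,\quad \alpha=\eta^{1/4},\quad d=\lceil\eta k/r\rceil,\quad h=\lfloor\theta\eta k\rfloor,\quad n=\lfloor M/(4h)\rfloor.$$

Note that $h\le d$ and $n=e^{k(r+o(1))}$. We take $\epsilon_R$ so small that $\epsilon\le A^{-2}$, $\eta<\min\{1,r\}/4$, and two further requirements in Appendix C hold. All $o(1)$ terms refer to $l\to\infty$ with $R$ and $\epsilon$ fixed, and are uniform in the codebooks.

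For large $l$ we have $nk\ge2^{Rl}/(5\theta\eta)$. Also, $\log(1/\eta)\ge\frac12\log(1/\epsilon)$. With $c_R=\phi_0/(200\theta A)$, the hypothesis on $N$ therefore implies

$$N\le\frac{\phi_0nk}{20}\log\frac1\eta. \tag{12}$$

Let $a_1=a(r+\eta)$ and choose $t>0$ with $\psi'(t)=a_1$, so that $ta_1-\psi(t)=r+\eta$. For $c\in(\mathbb T\cup\{0\})^k$, let $W_c$ be the law with density

$$\exp\{t\langle x,c\rangle-\|c\|^2\psi(t)\}$$

with respect to $\gamma$. Under $W_c$ the letters are independent, the mean is $a_1c$, and the letters at the zeros of $c$ are uniform.

*Step 2: The dictionary.* For $c\in\mathbb T^k$ and $|s|\le d$, let $c^{(s)}(i)=c(i+s)$ when $1\le i+s\le k$, and $c^{(s)}(i)=0$ otherwise. Given a dictionary $c_1,\dots,c_n\in\mathbb T^k$, define

$$P_s=\frac1n\sum_{j=1}^nW_{c_j^{(s)}},\qquad |s|\le d.$$

Fix a $k^{-1/2}$-net $\mathcal V$ of the sphere $\|v\|^2=k$ in $\mathbb R^{2k}$. By the usual volume bound, we may assume $|\mathcal V|\le(3k)^{2k}$. For $V\subset\mathcal V$ and $x\in\mathbb T^k$, let

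$$\rho_V(x)=\max\Big\{0,\ \max_{v\in V}\langle x,v\rangle/k\Big\}\in[0,1].$$

Say that $V$ *captures* $c$ if $\langle c^{(s)},v\rangle\ge k(1-\alpha)$ for some $v\in V$ and $|s|\le d$. Let $\phi(V)$ be the fraction of dictionary words captured by $V$.

Each given codebook $Q$ determines a set $V(Q)\subset\mathcal V$ as follows. For each $y\in Q$, write each of $y_1^{2k}$ and $y_2^{2k+1}$ as a nonnegative multiple of a point on the sphere, and include a nearest net point. For large $l$, $|V(Q)|\le2|Q|\le e^{k(r+2\epsilon)}$.

Put $a_-=a(r+3\epsilon)$ and $a_+=a(r+3\eta)$. Appendix C shows that, for a suitable $\tau=o(1)$, a dictionary drawn i.i.d. from $\gamma$ satisfies the following conditions with probability tending to one.

(c1) $P_d$ and $P_{-d}$ are within $\tau$ of $\gamma$ in total variation.

(c2) For every $V\subset\mathcal V$ with $|V|\le e^{k(r+2\epsilon)}$ and every $|s|\le d$,

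$$P_s\{\rho_V\ge a_+\}\le\tau,\qquad P_s\{\rho_V\ge a_-\}\le\phi(V)+\tau.$$

(c3) $\phi(V(Q))<\phi_0$ for each of the $2^N$ given codebooks.

Fix such a dictionary.

*Step 3: The process.* Let $H=\lceil k/(2d)\rceil$, which is bounded as $l\to\infty$. A *frame* begins with $k$ independent uniform letters and continues with $H$ rounds. Each round has two parts.

1. Emit $d$ *steered* letters. They are drawn from the conditional law, under $P_0$, of the last $d$ letters given the first $k-d$, with the $k-d$ most recent letters substituted for the condition.
2. Emit $d$ independent uniform letters.

The conditional law is well defined because $P_0$ has a positive density. Part 1 amounts to selecting a dictionary word by the likelihood encoder of [8] and emitting a noisy version of its ending.

Concatenate independent frames, write each letter as its two coordinates, and choose the time origin uniformly within a frame. A sequence of i.i.d. frames of fixed length with a uniform phase is stationary and ergodic, so the resulting process is in $\mathcal S$.

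We claim that the $k$-letter window at any given position relative to the frames has a law within $o(1)$, in total variation, of one of the $P_s$. More precisely, the window ending $s$ letters after the last steered letter of a round, where $|s|\le d$, is within $o(1)$ of $P_s$.

To see this, suppose that the $k$ letters preceding a round have a law within $\sigma$ of $\gamma$. By (c1), this law is within $\sigma+\tau$ of $P_{-d}$, under which $d$ uniform letters are followed by the first $k-d$ letters of an independent $P_0$-vector. If the law were exactly $P_{-d}$, the round would complete this $P_0$-vector and append $d$ uniform letters. The windows of the resulting $k+2d$ letters would have exactly the laws $P_{-d},\dots,P_d$.

Applying a common kernel does not increase total variation. Hence the actual windows are within $\sigma+\tau$ of these laws, and the last one is within $\sigma+2\tau$ of $\gamma$. The first round has $\sigma=0$, so by induction all errors are at most $2H\tau$. Every remaining window consists of fewer than $k$ final letters of one frame and some initial uniform letters of the next. Its law is within $2H\tau$ of $\gamma$, and thus within $(2H+1)\tau$ of $P_d$. This proves the claim.

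Given the phase, $X_1^l$ contains a window $Y$ of $k$ whole letters, starting at coordinate 1 or 2, and at most two other coordinates. The position of $Y$ relative to the frames is uniform.

*Step 4: The informed quantizer.* We use two kinds of $2k$-vectors. Each is placed at both starting coordinates and padded with zeros, which gives at most $M$ code words in all.

The first kind consists of $\lfloor M/4\rfloor$ vectors $a(r)v_i$, with $v_i$ drawn independently from $\gamma$. Fix $0<a'<a(r)$. By rotation invariance and Cramér's theorem, for every $Y$ the event $\langle Y,v_i\rangle\ge ka'$ has the same probability $e^{-k(I(a')+o(1))}$. Since $I(a')<r$, it occurs for some $i$ with probability tending to one. The squared error never exceeds $4k$, and $a'$ can be taken arbitrarily close to $a(r)$. The mean squared error on $Y$ is therefore at most $k[1-g(r)+o(1)]$.

The second kind consists of the $nh\le M/4$ vectors $a_1c_j^{(s)}$ with $0\le s<h$. Under $W_c$ with $c=c_j^{(s)}$,

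$$E\|Y-a_1c\|^2=k-a_1^2(k-s)\le k\,[1-g(r+\eta)+\theta\eta]\le k\,[1-g(r)-\kappa\eta/2].$$

By Step 3, this bound applies, up to $o(k)$, at $Hh$ of the $k+2Hd\le4Hd$ positions. Their fraction is at least $h/(4d)=\theta r/4+o(1)$. Averaging over the positions and the $v_i$, and using $k/l\to1/2$, we obtain

$$2D_l(R)\le1-g(r)-\lambda\eta+o(1). \tag{13}$$

*Step 5: The given quantizers.* Let $Q$ be one of the given codebooks and let $V=V(Q)$. If $\|v\|^2=k$ and $z\ge0$, then

$$\|Y-zv\|^2\ge k-\max\{0,\langle Y,v\rangle\}^2/k.$$

Moving $v$ to its net point changes $\langle Y,v\rangle$ by at most one. Consequently,

$$\min_{y\in Q}\|X_1^l-y\|^2\ge k\,[1-\rho_V(Y)^2]-3. \tag{14}$$

By Step 3, (c2) and (c3), at every phase we have

$$E\rho_V(Y)^2\le a_-^2+\phi_0(a_+^2-a_-^2)+o(1)\le g(r)+3K\epsilon+3K\phi_0\eta+o(1).$$

Since $3K\phi_0=\lambda/2$, combining this with (13) and (14) yields

$$2\,[\Delta(Q)-D_l(R)]\ge\lambda\eta/2-3K\epsilon-o(1)=3\epsilon-o(1).$$

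For large $l$ the right-hand side exceeds $2\epsilon$. □

The same count shows that the saving in Theorem 1 requires stationarity and does not come from the extra bits alone. Take a dictionary of $n=M$ words, and let the input vector be a uniformly chosen word padded with zeros. Then $D_l(R)=0$. If (12) holds with this $n$, the proof of (c3) is unchanged, and (14) gives $\Delta(Q)\ge\alpha/4-o(1)>\epsilon$ for every given codebook. Thus arbitrary distributions on $[-1,1]^l$ need order $l\,2^{Rl}\log(1/\epsilon)$ bits even with $\epsilon l$ extra bits per block.

## Appendix A

*Proof of Lemma 1.*

We reduce the claim to covering an ellipsoid by balls. Sharp results on such coverings appear in [2], but an elementary count suffices here.

Choose $\zeta\le1/4$, the reciprocal of an integer, so that $4\zeta[5+12\ln(1/\zeta)]\le R/2$. Let $m=\zeta^{-2}$. Fix $S$, and put $F=m^{-1}\sum_{u\in S}T^{-u}$. Since the mean minimizes the average squared distance,

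$$\frac1m\sum_{u\in S}\|x-T^uc\|^2=\frac1m\sum_{u\in S}\|T^{-u}x-c\|^2\ge\|x\|^2-\|Fx\|^2. \tag{A.1}$$

The right-hand side is the quadratic form of a real symmetric circulant matrix. Its eigenvalues, for $0\le j<q$, are

$$w_j=1-\Big|\frac1m\sum_{u\in S}e^{2\pi iju/q}\Big|^2=\frac2{m^2}\sum_{u\ne u'}\sin^2\frac{\pi j(u-u')}q.$$

Parseval's identity gives $\sum_j(1-w_j)=q/m$. Also, $w_j$ is at least the average of the $m(m-1)$ squared sines. Since $q$ is prime, multiplication by $u-u'$ permutes the nonzero residues. By convexity of $z^{-1/4}$,

$$\sum_{j\ne0}w_j^{-1/4}\le\sum_{j=1}^{q-1}\Big(\sin\frac{\pi j}q\Big)^{-1/2}\le2\sum_{1\le j\le q/2}\Big(\frac{2j}q\Big)^{-1/2}\le2q.$$

Replace $w_0=0$ by $w_0=1/q$. This increases the quadratic form by at most one when $\|x\|^2\le l$, and now

$$\sum_j(1-w_j)\le\zeta^2q,\qquad\sum_jw_j^{-1/4}\le3q. \tag{A.2}$$

Let $x_j$ be the coordinates of $x$ in a real orthonormal eigenbasis, fixed for each $S$. Put $v=\lfloor\sum_jw_jx_j^2\rfloor+1\in\{1,\dots,l+1\}$. By (A.1), it suffices to approximate $x$ with squared error at most $v$.

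By (A.2), the set $Z=\{j:w_j<1-\zeta\}$ has at most $\zeta q$ elements. Form $Z'$ by adding the $\lceil2\zeta q\rceil$ indices outside $Z$ with the largest $|x_j|$. For large $l$, $|Z'|\le4\zeta q$, and

$$\sum_{j\notin Z'}x_j^2\le(1-2\zeta)\sum_{j\notin Z}x_j^2\le\frac{1-2\zeta}{1-\zeta}\,v\le(1-\zeta)v.$$

Set the coordinates outside $Z'$ to zero, and round the others toward zero to multiples of $\sqrt{\zeta v/q}$. The total squared error is at most $v$. The resulting vector is $\sqrt{\zeta v/q}\,z$, where $z\in\mathbb Z^q$ has at most $4\zeta q$ nonzero entries and $\sum_jw_jz_j^2\le q/\zeta$.

To count these vectors, give each $z\in\mathbb Z^q$ the weight

$$\zeta^{3|\mathrm{supp}\,z|}\exp\Big\{-\zeta^2\sum_jw_jz_j^2\Big\}.$$

Every vector to be counted has weight at least $\zeta^{12\zeta q}e^{-\zeta q}$. By comparison with a Gaussian integral, the inequality $\ln(1+u)\le\sqrt u$, and (A.2), the total weight is at most

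$$\prod_j\Big(1+\zeta^2\sqrt{\pi/w_j}\Big)\le\exp\Big\{\zeta\pi^{1/4}\sum_jw_j^{-1/4}\Big\}\le e^{4\zeta q}.$$

The count is therefore at most $\exp\{\zeta q[5+12\ln(1/\zeta)]\}\le e^{Rl/2}$. Let $U$ consist of the resulting vectors for all $S$ and $v$. Then $|U|\le q^m(l+1)e^{Rl/2}\le2^{Rl}/l$ for large $l$. □

## Appendix B

*Proof of eq. (11).*

The function $e^{\psi}$ is the modified Bessel function of order zero. It has the product representation

$$e^{\psi(t)}=\prod_{\nu\ge1}(1+t^2/j_\nu^2),$$

where $j_\nu$ are the positive zeros of the Bessel function of the first kind and order zero [9, §15.41]. Hence $u\mapsto\psi(\sqrt u)$ is increasing and concave. Writing $v=(v(1),\dots,v(k))$ with $v(i)\in\mathbb R^2$, we get

$$\ln\int e^{t\langle x,v\rangle}\gamma(dx)=\sum_{i=1}^k\psi(t\|v(i)\|)\le k\psi(t).$$

The first inequality in (11) is now the Chernoff bound.

For the second, $\cos\omega\le1-2\omega^2/\pi^2$ on $[-\pi,\pi]$ gives $e^{\psi(t)}\le e^t\sqrt{\pi/(8t)}\le e^t/\sqrt t$. Substitute $t=1/\alpha$ in the definition of $I(1-\alpha)$. □

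## Appendix C

*A Random Dictionary Satisfies (c1)–(c3).*

We use three facts. First, if $c$ is drawn from $\gamma$, then by rotation invariance the density of $W_{c^{(s)}}$ has mean one at every point. Second, for $c\in(\mathbb T\cup\{0\})^k$, $\|v\|^2\le k$ and $\xi>0$, Hoeffding's inequality gives

$$W_c\{\langle x,v\rangle\ge a_1\langle c,v\rangle+k\xi\}\le e^{-k\xi^2/2}. \tag{C.1}$$

Third, let $B_\xi(c)$ be the set on which the density of $W_c$ is at most $\exp\{\|c\|^2(r+\eta)+k\xi\}$. The logarithm of this density equals $\|c\|^2(r+\eta)+t(\langle x,c\rangle-a_1\|c\|^2)$. Thus (C.1) with $v=c$ gives

$$W_c(B_\xi(c))\ge1-e^{-k\xi^2/(2t^2)}. \tag{C.2}$$

*Condition (c1).* This is the soft covering lemma of Wyner [10]; we follow the truncation argument in [1]. Let $s=\pm d$ and $\xi=\eta^2/(2r)$. Then

$$\|c_j^{(s)}\|^2(r+\eta)=(k-d)(r+\eta)\le k(r-2\xi).$$

Restrict the density of each $W_{c_j^{(s)}}$ to $B_\xi(c_j^{(s)})$. At each point, the restricted densities are i.i.d., are bounded by $e^{k(r-\xi)}$, and have mean at most one. Their average has variance at most $e^{k(r-\xi)}/n$. Using (C.2) for the discarded parts,

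$$E\int\Big|\frac{dP_s}{d\gamma}-1\Big|\,d\gamma\le\sqrt{e^{k(r-\xi)}/n}+2e^{-k\xi^2/(2t^2)}=o(1).$$

Markov's inequality gives (c1) for a suitable $\tau=o(1)$.

*Condition (c2).* For $v\in\mathcal V$ and $|s|\le d$, define

$$\begin{aligned}
p^-_{v,s}(c)&=W_{c^{(s)}}\{\langle x,v\rangle\ge ka_-\}\cdot1\{\langle c^{(s)},v\rangle<k(1-\alpha)\},\\
p^+_{v,s}(c)&=W_{c^{(s)}}\big(\{\langle x,v\rangle\ge ka_+\}\cap B_\eta(c^{(s)})\big).
\end{aligned}$$

By the first fact and (11), both have mean at most $e^{-k(r+3\epsilon)}$ when $c$ is drawn from $\gamma$.

Both are also bounded by $e^{-\eta k}$. For $p^+$, the density bound and (11) give $e^{k(r+2\eta)}e^{-k(r+3\eta)}$. For $p^-$, apply (C.1), noting that for small enough $\epsilon_R$,

$$a_--a_1(1-\alpha)\ge a(r)\eta^{1/4}-[a(r+\eta)-a(r)]\ge\sqrt{2\eta}.$$

If $Z_1,\dots,Z_n$ are independent and lie in $[0,1]$, then $e^z\le1+2z$ on $[0,1]$ implies

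$$\Pr\Big\{\sum_jZ_j>2\sum_jEZ_j+k^2\Big\}\le e^{-k^2}.$$

Apply this to $Z_j=e^{\eta k}p^\pm_{v,s}(c_j)$. Except with probability $2(2d+1)(3k)^{2k}e^{-k^2}=o(1)$, we have, for all $v$, all $s$ and both signs,

$$\frac1n\sum_{j=1}^np^\pm_{v,s}(c_j)\le2e^{-k(r+3\epsilon)}+\frac{k^2e^{-\eta k}}n. \tag{C.3}$$

Summing (C.3) over any $V$ with $|V|\le e^{k(r+2\epsilon)}$ gives at most

$$2e^{-\epsilon k}+e^{k(2\epsilon-\eta+o(1))}=o(1).$$

With the plus sign, this sum bounds $P_s\{\rho_V\ge a_+\}$ up to the error in (C.2). With the minus sign, it bounds the contribution of the uncaptured words to $P_s\{\rho_V\ge a_-\}$. The captured words contribute at most $\phi(V)$. This gives (c2), after enlarging $\tau$ if necessary.

*Condition (c3).* Fix $V=V(Q)$, which does not depend on the dictionary. For each $v\in V$ and each $s$, we have $\langle c^{(s)},v\rangle=\langle c,v'\rangle$ for a fixed $v'$ with $\|v'\|^2\le k$. By (11), the probability that a random word is captured is at most

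$$(2d+1)\exp\Big\{k\Big[r+2\epsilon+1-\frac18\ln\frac1\eta\Big]\Big\}\le\eta^{k/10},$$

provided that $\epsilon_R$ is small enough and $l$ is large. Since the words are independent, $\Pr\{\phi(V)\ge\phi_0\}\le2^n\eta^{\phi_0nk/10}$. By (12) and the union bound over the $2^N$ codebooks, (c3) fails with probability at most $2^n\eta^{\phi_0nk/20}=o(1)$. □
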